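# High-Accuracy Wasserstein Barycenters and Planar Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that computing the unregularized Wasserstein barycenter of images is equivalent, up to polylogarithmic factors, to solving linear programs with a planar constraint graph. First, we give a dual ascent scheme that converges linearly, at an absolute rate, for arbitrary marginals on a grid of $n$ pixels. With $m$ marginals, each step is one planar linear program of size $\tilde O(m^2n)$. This yields an $\varepsilon$-optimal barycenter in time $\tilde O(m^3n^{3/2})$, with polylogarithmic dependence on $1/\varepsilon$. For fixed $m$, the best earlier bound we know is $\tilde O(n^{5/2})$. The main ingredient is a nearly planar approximation of the Kantorovich slack matrix, whose crossings are controlled by the Kakeya maximal inequality. Second, we prove the converse: every planar linear program of size $s$ reduces to the barycenter of three images with $\tilde O(s)$ pixels. With three point clouds in the plane in place of images, the same holds for all linear programs, planar or not.

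## 1 Introduction

The Wasserstein barycenter [2] of probability measures $\mu_1,\dots,\mu_m$, with positive weights $w_i$ summing to one, is a minimizer of

$$\mathcal B(\rho):=\sum_{i=1}^m \frac{w_i}{2}W_2^2(\mu_i,\rho). \tag{1}$$

A central case is that of images, where all measures live on a square grid of $n$ pixels. Entropic regularization blurs the answer, so much recent work aims at (1) itself.

One approach is gradient ascent on the Kantorovich dual in the Sobolev space $\dot{\mathbb H}^1$ [18, 20]. Its steps take near-linear time, and the guarantee in [20] is $O(t^{-1/2})$. Chang, Iyadomi and Wang [8] accelerate this to $O(t^{-2})$. Without regularization, however, their theorem assumes an exact proximal oracle, whose cost they leave open. Since the step size is unrestricted, a single oracle call can be as hard as the whole problem. The underlying question is therefore about total work: *how much does an accurate, unregularized barycenter cost?*

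As a linear program, (1) has $mn^2$ variables, and its constraints form complete bipartite graphs. We show that it nevertheless has the complexity of a sparse planar program. At any dual point, it suffices to know the slack of each constraint up to a constant factor. At that resolution the constraints can be grouped into ellipses in the image plane. These ellipses may be long and thin, but a Kakeya estimate shows that they cross only $\tilde O(m^2n)$ times in total.

**Our Contributions.**

- **A subquadratic high-accuracy algorithm (Section 4.1).** We reduce the barycenter problem to $O(\log(n/\varepsilon))$ planar linear programs of size $\tilde O(m^2n)$. The total time is $\tilde O(m^3n^{3/2})$. No regularity or positivity of the marginals is assumed.
- **A matching converse (Section 4.2).** Three images can encode any planar linear program with polylogarithmic overhead, so the two problems have the same exponent. An almost-linear barycenter algorithm would solve dense $k\times k$ linear programs in time $k^{2+o(1)}$.
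- **Point clouds (Section 4.2).** Three planar measures with $\tilde O(s)$ atoms can encode any linear program with $s$ nonzeros, even when two of the measures lie on lines.

## 2 Related Works

**Barycenter Computation.** First-order methods have running time polynomial in $1/\varepsilon$ [8, 14, 20, 23]. For high accuracy and fixed $m$, the general solver of [21] gives $\tilde O(n^{5/2})$. Free-support barycenters are computable in polynomial time in fixed dimension [3, 27] and are NP-hard in general [4]. For the distance between just two images, the network of [5] and fast minimum-cost flow give time $n^{3/2+o(1)}$ [19]. We reach the same exponent for any fixed number of images.

**Hardness and Universality.** Lin et al. [23] show that the barycenter constraint matrix is not totally unimodular for $m\ge3$. Borgwardt and Patterson [7] show that finding a *sparse* barycenter of three planar measures is NP-hard. Neither result gives the complexity of the convex problem. Our reductions are modeled on the completeness of two-commodity flow for linear programming [12, 17] and on the universality of three-way transportation polytopes [11]. From Itai [17] we take the idea of forcing two flows to be equal. The additional difficulty here is that the cost is fixed to be the squared distance in the plane.

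**Geometric Tools.** Refining potentials by solving a simplified problem on their slacks is related to cost scaling [1] and to residual iteration [25]. Our ellipses are variants of Macbeath regions, and Lemma 14 is a form of economic cap covering [6, 15]. Passing from almost disjoint sets to their enlargements through a maximal function is a standard argument in harmonic analysis. We use the theorems of [10, 13, 22, 26] as black boxes.

## 3 Preliminaries

### 3.1 Notation

Let $\Gamma=\{0,\dots,N-1\}^2$ with $N\ge2$, and let $n=N^2$. An *image* is an element of $\mathcal P(\Gamma)$, the set of probability measures on $\Gamma$. The *cell* of a pixel is the closed unit square centered at it. Connectedness of a set of pixels refers to the grid graph.

Input numbers are rationals with a common denominator. Let $L$ bound their bit length, the logarithm of the input size, and the logarithm of the inverse target accuracy. The notation $\tilde O$ hides factors polynomial in $L$, and $\lesssim$ hides absolute constants. The symbol $\Lambda$ denotes a quantity of size $2^{\mathrm{poly}(L)}$. It may change from line to line, but it never depends on the accuracy to which subproblems are solved. Running times count arithmetic operations.

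### 3.2 The Dual Problem and Its Slack

Let $c(x,y)=\frac12|x-y|^2$ and $f^c(y)=\min_{x\in\Gamma}\{c(x,y)-f(x)\}$. The *slack* of $f$ is

$$S(x,y):=c(x,y)-f(x)-f^c(y)\ge0 .$$

Call $f=(f_1,\dots,f_m)$ *admissible* if $\sum_iw_if_i=0$, and set $\mathcal I(f):=\sum_iw_i\int f_i^c\,d\mu_i$. Write $\mathcal T_S(\rho,\mu)$ for the optimal transport cost under the cost function $S$. If $f$ is admissible with slacks $S_i$, then for every image $\rho$,

$$\mathcal B(\rho)-\mathcal I(f)=\sum_iw_i\,\mathcal T_{S_i}(\rho,\mu_i)\ge0. \tag{2}$$

### 3.3 Planar Linear Programs

**Definition 1 (Planar program).** A *program* of size $s$ is a system $A\xi=b$, $l\le\xi\le u$, with finite bounds and at most $s$ variables, equations and nonzeros. It is *planar* if the bipartite graph joining each equation to its variables is planar. A *$\delta$-solution* satisfies the bounds and $\|A\xi-b\|_\infty\le\delta$. To *solve* a feasible program is to find a $\delta$-solution for a given $\delta$.

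Inequalities are written with slack variables. A program *simulates* another if it is feasible whenever the other is, and its $\delta$-solutions restrict to $\Lambda\delta$-solutions of the other. Auxiliary variables always receive bounds wide enough for their intended values.

**Theorem 2 (Separable programs, [13]).** *Consider $\min\{g\cdot\xi: A\xi=b,\ l\le\xi\le u\}$ with $s$ variables, where $A$ has full row rank and $O(1)$ nonzeros in each row and column. Join two equations if they share a variable. Suppose that every $k$-vertex subgraph has a balanced separator of size $O(\sqrt k)$, computable in near-linear time, and that some feasible point is at distance at least $r$ from all the bounds. Then a randomized algorithm finds, with high probability, a feasible point within $\delta\|g\|\|u-l\|$ of the optimal value in time $\tilde O\big(s^{3/2}\log\frac{\|u-l\|}{r\delta}\big)$.*

**Theorem 3 (Grid layouts, [22, 26]).** *A planar graph with $s$ vertices and maximum degree three can be drawn, in near-linear time, in a square grid of area $O(s\log^2s)$. Vertices are grid points. Edges are edge-disjoint grid paths that avoid other vertices and may cross each other.*

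### 3.4 The Kakeya Maximal Function

For $g\in L^2(\mathbb R^2)$ and $D\ge2$, let $\mathcal M_Dg(z)$ be the supremum of the averages of $|g|$ over rectangles that contain $z$, have any orientation, and have both side lengths in $[1,D]$.

**Theorem 4 (Córdoba [10]).** *There is an absolute constant $C$ such that $\|\mathcal M_Dg\|_2\lesssim(\log D)^C\|g\|_2$.*

This form follows from the estimate for rectangles of one size by summing over dyadic sizes.

## 4 Main Results

Section 4.1 reduces barycenters to planar programs, and Section 4.2 goes in the other direction. The proofs are in Appendices A and B.

### 4.1 Sparsified Dual Ascent

The algorithm rests on the following structure theorem. Put $K=250$.

**Theorem 5 (Nearly planar slack network).** *Let $f:\Gamma\to\mathbb Q$ have slack $S$. In time $\tilde O(n)$ one can construct the following.*

- *A network whose nodes are the pixels, a set of hubs and a set of sinks. Arcs go from pixels to hubs or sinks, and from hubs to sinks. Their lengths lie in $[0,\max S+n]$.*
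- *A map $y\mapsto\hat y$ from $\Gamma$ to the sinks.*
- *For each node, a connected set of pixels, called its region. The region of a pixel $x$ is $\{x\}$. Each arc is placed at a pixel lying in the regions of both its ends.*

*These have two properties.*

1. *The distance $\hat S(x,y)$ from $x$ to $\hat y$ satisfies $S/K\le\hat S\le S$ on $\Gamma\times\Gamma$.*
2. *If $\lambda(x)$ counts the regions containing $x$ and the arcs placed at $x$, then $\sum_x\lambda(x)^2=\tilde O(n)$.*

Property 2 bounds the number of crossings in a drawing of the network. Because it is an $\ell^2$ bound on a common grid, it also bounds the crossings between the networks of different marginals.

**The Ascent Scheme.** Given an admissible $f$, build the network of each $f_i$, with arc lengths $\ell^i_e$. Let $\hat\mu_i$ be the image of $\mu_i$ under $y\mapsto\hat y$. Set $M=2n+2\max_i\|f_i\|_\infty$ and $R=4M/\min_iw_i$. The unknowns are masses $\tilde\rho(x)\in[0,1]$, arc flows $q^i_e\in[0,1]$, and node potentials $p^i_\alpha\in[-R,R]$. The constraints are

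$$q^i\text{ has outflow }\tilde\rho\text{ at pixels, is conserved at hubs, and has inflow }\hat\mu_i\text{ at sinks}, \tag{3}$$

$$p^i_\alpha-p^i_\beta\le\ell^i_e\ \text{ for each arc }e=(\alpha,\beta),\qquad \sum_iw_ip^i_x=0\ \text{ for each pixel }x, \tag{4}$$

$$\sum_iw_i\sum_e\ell^i_eq^i_e\le-\sum_iw_i\int p^i\,d\hat\mu_i. \tag{5}$$

These are the optimality conditions of the barycenter problem with costs $\hat S_i$.

> **Algorithm 1** Sparsified dual ascent
>
> **Input:** images $\mu_i$, weights $w_i$, horizon $T$, tolerance $\delta$
>
> **Initialize:** $f^{(0)}=0$
>
> **for** $t=0,1,\dots,T$ **do**
> 1. Build the networks of $f^{(t)}_1,\dots,f^{(t)}_m$.
> 2. Find a $\delta$-solution of (3)–(5) by solving a planar program that simulates it.
> 3. Set $\rho^{(t)}\leftarrow\tilde\rho/\tilde\rho(\Gamma)$ and $f_i^{(t+1)}(x)\leftarrow f_i^{(t)}(x)+p^i_x-\sum_jw_jp^j_x$.
>
> **end for**

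**Convergence Results**

**Lemma 6 (One-step ascent).** *The system (3)–(5) is feasible. It is simulated by a planar program of bounded degree and size $\tilde O(m^2n)$, which can be built in time $\tilde O(m^2n)$. The iterates satisfy*

$$\mathcal I(f^{(t+1)})-\mathcal I(f^{(t)})\ge\frac1K\Big(\mathcal B(\rho^{(t)})-\mathcal I(f^{(t)})\Big)-\Lambda\delta .$$

**Theorem 7 (Linear convergence and total cost).** *Let $\mu_1,\dots,\mu_m$ be arbitrary images and let $\varepsilon\in(0,1)$. Run Algorithm 1 with $T=\lceil K\log(2Kn/\varepsilon)\rceil$ and a suitable $\delta=\varepsilon/\Lambda$. Then for all $t\le T$,*

$$\mathcal B(\rho^{(t)})-\min_{\mathcal P(\Gamma)}\mathcal B\ \le\ \mathcal B(\rho^{(t)})-\mathcal I(f^{(t)})\ \le\ Kn\Big(1-\frac1K\Big)^t+\frac\varepsilon2 .$$

*In particular, $\rho^{(T)}$ is $\varepsilon$-optimal. Apart from solving $T+1$ planar programs, the algorithm is deterministic and takes time $\tilde O(m^2n)$. With the solver of Theorem 2, it succeeds with high probability in total time $\tilde O(m^3n^{3/2})$.*

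**Remark 8 (Free support).** With equal weights, the minimizers of $\mathcal B$ over $\mathcal P_2(\mathbb R^2)$ are supported on averages of $m$ pixels [2]. Refining the grid by a factor $m$ therefore solves the free-support problem, again in time $\tilde O(n^{3/2})$ for fixed $m$.

**Table 1:** Guarantees for the unregularized barycenter of a fixed number of images, rescaled to the unit square.

| Method | Assumption | Cost of accuracy $\varepsilon$ |
|---|---|---|
| Sobolev ascent [20] | Bounded Sobolev gradients | $\tilde O(n/\varepsilon^2)$, dual gap |
| Accelerated Sobolev ascent [8] | Proximal oracle | $O(\varepsilon^{-1/2})$ oracle calls, dual gap |
| Saddle-point method [14] | None | $\tilde O(n^2/\varepsilon)$ |
| Interior point method [21] | None | $\tilde O(n^{5/2})$ |
| Algorithm 1 | None | $\tilde O(n^{3/2})$ |

### 4.2 Barycenters Encode Linear Programs

The two constructions below use three marginals with equal weights.

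**Theorem 9 (Three images).** *Given a planar program of size $s$ and $\delta\in(0,1)$, one can construct in time $\tilde O(s)$ three images with $\tilde O(s)$ pixels, and a number $\varepsilon=\delta/\Lambda$, with the following properties.*

1. *If the program is feasible, then $\min\mathcal B=1$, both over $\mathcal P(\Gamma)$ and over $\mathcal P_2(\mathbb R^2)$.*
2. *From any finitely supported $\rho$ with $\mathcal B(\rho)\le1+\varepsilon$, a $\delta$-solution can be computed in time $\tilde O(s+|\operatorname{supp}\rho|)$.*

**Corollary 10 (Equivalence).** *For each $\gamma\ge1$, the following are equivalent.*

- (a) *Planar programs of size $s$ can be solved in time $\tilde O(s^\gamma)$.*
- (b) *An $\varepsilon$-optimal barycenter of three images can be found in time $\tilde O(n^\gamma)$.*
- (c) *An $\varepsilon$-optimal barycenter of any $m$ images can be found in time $\tilde O((m^2n)^\gamma)$.*

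*With randomization, they hold for $\gamma=3/2$. They imply that dense $k\times k$ programs can be solved in time $\tilde O(k^{2\gamma})$.*

Thus any $\gamma<\omega/2$, where $\omega$ is the matrix multiplication exponent, would solve dense programs faster than matrix multiplication. This is the benchmark for current solvers [9]. Without the grid, the planarity restriction disappears.

**Theorem 11 (Three point clouds).** *Given any feasible program of size $s$ and $\delta\in(0,1)$, one can construct in time $\tilde O(s)$ three measures on $\mathbb Z^2$, and a number $\varepsilon=\delta/\Lambda$, with the following properties. The measures have $\tilde O(s)$ atoms, with coordinates of size $\tilde O(s)$, and two of them are supported on lines. From any finitely supported $\rho$ that is $\varepsilon$-optimal in $\mathcal P_2(\mathbb R^2)$, a $\delta$-solution can be computed in time $\tilde O(s+|\operatorname{supp}\rho|)$.*

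**Remark 12 (The Sobolev proximal oracle).** On the grid, the oracle of [8] maximizes $\mathcal I(f)-\frac1{2\eta}\|f-g\|^2_{\dot{\mathbb H}^1}$ over admissible $f$. For three equally weighted images, $\mathcal I$ has a maximizer with entries $O(n)$, by Step 1 of Appendix A.5 applied to the cost $c$. One call with $g=0$ therefore determines $\min\mathcal B$ up to $\mathrm{poly}(n)/\eta$. By Theorem 9, a single call with $\log\eta=\mathrm{poly}(L)$ distinguishes feasible planar programs from those with no $\delta$-solution.

## 5 Conclusion

High-accuracy barycenters of three or more images have the same complexity as planar linear programs. This gives an $\tilde O(n^{3/2})$ algorithm for any fixed number of images, and it shows that further progress on either problem transfers to the other. For point clouds, three planar marginals already capture all of linear programming.

**Limitations and future work.** The common exponent lies between $1$ and $3/2$, and we do not determine it. Our hardness results are reductions and give no unconditional lower bound. We have not optimized the logarithmic factors or the dependence on $m$, and we have not implemented the algorithm. The crossing estimate is two-dimensional, and we leave the case of three-dimensional grids open.

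## A Proofs for Sparsified Dual Ascent

### A.1 Local Norms

We begin the proof of Theorem 5. The slack of $f$ equals that of $f^{cc}$ plus $f^{cc}(x)-f(x)\ge0$. This excess can be added to every arc leaving $x$, so we may assume $f=f^{cc}$.

Put $\varphi(x)=\frac12|x|^2-f(x)$ and $\psi(y)=\max_{x\in\Gamma}\{x\cdot y-\varphi(x)\}$. Then

$$S(x,y)=\varphi(x)+\psi(y)-x\cdot y,$$

and this formula extends $S$ to all $y\in\mathbb R^2$. Let $x_y$ be a pixel with $S(x_y,y)=0$. After computing the upper envelope of these $n$ planes, we can find $\psi(y)$ and $x_y$ in time $\tilde O(1)$ by planar point location.

Let $\bar S(\cdot,y)$ be the convex envelope of $S(\cdot,y)$ on $\Omega=[0,N-1]^2$. It is obtained by replacing $\varphi$ with its convex envelope. Both $S$ and $\bar S$ are nonnegative and satisfy

$$S(x,y')+S(x',y)-S(x,y)-S(x',y')=(x-x')\cdot(y-y'). \tag{6}$$

Since $f=f^{cc}$, every pixel $x$ has $S(x,y')=0$ for some $y'\in\Gamma$. Taking $x'=x_y$ in (6) gives $S\le2N^2$ on $\Gamma\times\Gamma$.

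Fix a *level* $\tau\in\{1,2,4,\dots\}$ with $\tau<4N^2$. For $y\in\Gamma$, define the norm

$$\|u\|_y:=\max_{x,x'\in\Gamma}\frac{(x-x')\cdot u}{S(x,y)+S(x',y)+\tau}.$$

It satisfies $|u|/N\lesssim\|u\|_y\lesssim N|u|/\tau$.

**Lemma 13 (Properties of the local norm).** *Let $y\in\Gamma$ and $u\in\mathbb R^2$.*

1. *For $x,x'\in\Omega$, we have $(x-x')\cdot u\le\|u\|_y\big(\bar S(x,y)+\bar S(x',y)+\tau\big)$.*
2. *If $\|u\|_y\le\frac12$, then $|S(x,y+u)-S(x,y)|\le\frac12(S(x,y)+\tau)$ for $x\in\Gamma$. The same holds for $\bar S$ and $x\in\Omega$.*
3. *The set $C_y=\{x\in\Omega:\bar S(x,y)\le\tau\}$ contains an ellipse $z_y+J_y$, with $J_y$ centered at $0$, such that $\max_{v\in J_y}v\cdot u\ge\frac\tau4\|u\|_y$ for every $u$.*

*Proof.* Part 1 follows from the definition by taking convex combinations.

For part 2, write

$$S(x,y+u)-S(x,y)=\max_{x'\in\Gamma}\{(x'-x)\cdot u-S(x',y)\}.$$

Every term in the maximum is at most $\frac12(S(x,y)+\tau)$. The term $x'=x_y$ is at least $-\frac12(S(x,y)+\tau)$. The same identity holds for $\bar S$ on the left, and part 1 gives the corresponding bounds.

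For part 3, let $x,x'$ attain $\|u\|_y$, with denominator $D\ge\tau$. Contract both points toward $x_y$ by the factor $\tau/D$. By convexity the new points lie in $C_y$, and their difference has inner product $\tau\|u\|_y$ with $u$. John's theorem gives an ellipse with $z_y+J_y\subset C_y\subset z_y+2J_y$. Hence $C_y-C_y\subset4J_y$, which proves the claim. □

### A.2 Covering and the Crossing Estimate

The unit ball of $\|\cdot\|_y$ is

$$B_y=\{u:\psi(y+u)+\psi(y-u)-2\psi(y)\le\tau\}.$$

It has a separation oracle running in time $\tilde O(1)$, and its inner and outer radii are polynomially bounded. Ellipsoidal rounding [16, Section 4.6] therefore finds, in time $\tilde O(1)$, a centered ellipse $E_y$ with $E_y\subset B_y\subset5E_y$.

Scan the points of $\Gamma$. Whenever a point $a$ is unassigned, call it a *center*, and assign to it all unassigned points of $\Gamma\cap(a+\frac12E_a)$. Write $a_\tau(y)$ for the center of $y$. Then $\|y-a\|_a\le\frac12$ for $a=a_\tau(y)$. Moreover,

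$$\|a''-a'\|_{a'}>\tfrac1{10}\quad\text{if the center }a''\text{ is chosen after }a'. \tag{7}$$

For each center define

$$M_a=z_a+\tfrac12J_a,\qquad Z_a=M_a+a+\tfrac12E_a .$$

These sets are used only in the analysis. The second comes from Minty's parametrization $(x,y)\mapsto x+y$ of a monotone set.

**Lemma 14 (Bounded overlap).** *Every point of the plane lies in $O(1)$ of the sets $M_a$ and in $O(1)$ of the sets $Z_a$.*

*Proof.* Call centers $a,a'$ *close* if there are $x\in M_a$ and $x'\in M_{a'}$ with $\bar S(x,a')\le9\tau$ and $\bar S(x',a)\le9\tau$.

**Step 1 (overlap implies closeness).** This is immediate if $M_a$ meets $M_{a'}$. Suppose that $Z_a$ meets $Z_{a'}$. Then $x+y=x'+y'$ for some $x\in M_a$, $y\in a+\frac12E_a$, $x'\in M_{a'}$ and $y'\in a'+\frac12E_{a'}$. Lemma 13(2) gives $\bar S(x,y)\le2\tau$ and $\bar S(x',y')\le2\tau$. By (6),

$$\bar S(x,y')+\bar S(x',y)\le4\tau-|x-x'|^2\le4\tau .$$

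Lemma 13(2) now gives $\bar S(x,a')\le2\bar S(x,y')+\tau\le9\tau$, and likewise $\bar S(x',a)\le9\tau$.

**Step 2 (close centers have comparable norms).** Let $a,a'$ be close, with $x$ as in the definition. For $v\in\frac12J_a$ we have $x\pm v\in C_a$. By (6),

$$0\le\bar S(x\pm v,a')=\bar S(x\pm v,a)+\bar S(x,a')-\bar S(x,a)\pm v\cdot(a-a')\le10\tau\pm v\cdot(a-a').$$

Thus $|v\cdot(a-a')|\le10\tau$ and $\bar S(x\pm v,a')\le20\tau$. The first bound and Lemma 13(3) give $\|a-a'\|_a\lesssim1$. The second bound and Lemma 13(1) give $2v\cdot u\le41\tau\|u\|_{a'}$ for every $u$. Hence $\|u\|_a\lesssim\|u\|_{a'}$ by Lemma 13(3). The reverse inequality follows by symmetry.

**Step 3 (count).** The centers close to $a$ lie in a $\|\cdot\|_a$-ball of radius $O(1)$. By (7) and Step 2, their mutual distances in this norm are $\gtrsim1$. Comparing areas shows that there are $O(1)$ of them. □

Let $\sigma_1,\sigma_2$ be the semiaxes of $E_a$, and let $E_a^\circ$ be its polar ellipse. Lemma 13(3) gives $J_a\supset\frac\tau{20}E_a^\circ$. The ellipses $E_a$ and $E_a^\circ$ have the same axes, so

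$$|M_a|\gtrsim\prod_{k=1,2}\frac\tau{\sigma_k},\qquad |Z_a|\gtrsim\prod_{k=1,2}\Big(\frac\tau{\sigma_k}+\sigma_k\Big),\qquad\sum_a|Z_a|\lesssim n. \tag{8}$$

The last bound follows from Lemma 14, because every $Z_a$ lies in a fixed square of side $O(N)$.

Next, put

$$X_{\tau,a}=\{x\in\Gamma:S(x,a)\le3\tau\},\qquad F_a=x_a+4\tau E_a^\circ .$$

By Lemma 13(1), $F_a$ contains both $X_{\tau,a}$ and $M_a$. Let $R_{\tau,a}$ be the set of pixels whose cells meet the convex set $F_a\cap\Omega$. It is connected and contains $X_{\tau,a}$.

**Lemma 15 (Crossing estimate).** *Let $\lambda_\tau(x)$ be the number of centers $a$ with $x\in R_{\tau,a}$. Then $\sum_x\lambda_\tau(x)^2=\tilde O(n)$.*

*Proof.* The set $F_a$ and all cells of $R_{\tau,a}$ lie in a rectangle $T_a$ whose sides are comparable to $\tau/\sigma_k+1$. We may take these sides in $[1,D]$ with $D=O(N)$. Since $\tau\ge1$, (8) gives

$$\frac{|T_a|^2}{|M_a|}\lesssim\prod_{k}\Big(\frac\tau{\sigma_k}+\frac{\sigma_k}\tau\Big)\lesssim|Z_a| .$$

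Let $g\ge0$. Since $M_a\subset T_a$, we have $\int_{T_a}g\le|T_a|\,\mathcal M_Dg(z)$ for every $z\in M_a$. Cauchy–Schwarz and the bounded overlap of the $M_a$ yield

$$\int g\sum_a\mathbf 1_{T_a}\le\int\mathcal M_Dg\,\sum_a\frac{|T_a|}{|M_a|}\mathbf 1_{M_a}\lesssim\|\mathcal M_Dg\|_2\Big(\sum_a\frac{|T_a|^2}{|M_a|}\Big)^{1/2}\lesssim\sqrt n\,\|\mathcal M_Dg\|_2 .$$

Take $g=\sum_a\mathbf 1_{T_a}$ and apply Theorem 4 to obtain $\|g\|_2^2=\tilde O(n)$. Finally, $g\ge\lambda_\tau(x)$ on the cell of $x$. □

### A.3 Proof of Theorem 5: The Slack Network

*Proof.* Carry out the construction above at each of the $O(\log N)$ levels. For $a=a_\tau(y)$, Lemma 13(2) gives

$$S(x,y)\le\tau\ \Longrightarrow\ x\in X_{\tau,a}\ \Longrightarrow\ S(x,y)\le5\tau. \tag{9}$$

**Step 1 (small slacks).** Slacks below $1$ are handled by integrality. Let $a$ be a center at level $1$, let $X=X_{1,a}$, and let $Y$ be the set of points assigned to $a$. For $x\in X$ and $y\in Y$, (6) and (9) show that

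$$(x-x_a)\cdot(y-a)=S(x,a)+S(x_a,y)-S(x,y)$$

is an integer in $[-5,8]$. Choose at most two vectors of $X-x_a$ that span its linear hull. Classify each $y\in Y$ by the inner products of $y-a$ with these vectors. This gives $O(1)$ classes.

Let $y,y'$ be in the same class. By (6), the function $S(\cdot,y)-S(\cdot,y')$ is constant on $X$. By (9), both terms attain their minimum $0$ on $X$, so they agree on $X$. For $x\notin X$ we have $S(x,a)>3$, and Lemma 13(2) puts both slacks in $[\frac13S(x,a),\frac53S(x,a)]$.

Choose one representative in each class, and let $\hat y$ be the representative of $y$. We have shown that

$$\tfrac15S(x,y)\le S(x,\hat y)\le5S(x,y)\qquad\text{for all }x\in\Gamma. \tag{10}$$

**Step 2 (the network).** There is a sink for each representative $\hat y$, with region $R_{1,a_1(\hat y)}$. There is a hub $(\tau,a)$ for each center at each level $\tau\ge2$, with region $R_{\tau,a}$. The arcs are as follows.

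| Arc | Condition | Length | Placed at |
|---|---|---|---|
| $x\to\hat y$ | $x\in X_{1,a_1(\hat y)}$ | $S(x,\hat y)/5$ | $x$ |
| $x\to(\tau,a)$ | $x\in X_{\tau,a}$ | $0$ | $x$ |
| $(\tau,a)\to\hat y$ | $a=a_\tau(\hat y)$ | $\tau/10$ | $x_{\hat y}$ |

By (9), the pixel $x_{\hat y}$ lies in the regions of both ends of an arc of the third kind.

**Step 3 (distances).** By (9), every path from $x$ to $\hat y$ has length at least $S(x,\hat y)/50$. If $S(x,\hat y)\le1$, the direct arc is present. Otherwise some level $\tau\ge2$ satisfies $\tau/2<S(x,\hat y)\le\tau$, and (9) gives a path of length $\tau/10$. In both cases the distance is at most $S(x,\hat y)/5$. Together with (10), this proves property 1.

**Step 4 (load and time).** Each center at level $1$ has $O(1)$ sinks, and each sink has $O(\log N)$ arcs from hubs. Hence $\lambda(x)\lesssim1+\log N\sum_\tau\lambda_\tau(x)$, and Lemma 15 gives property 2.

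Listing the lattice points of $a+\frac12E_a$ takes time $\tilde O((\sigma_1+1)(\sigma_2+1))=\tilde O(|Z_a|)$. By (8), these times sum to $\tilde O(n)$. The sets $R_{\tau,a}$ and $X_{\tau,a}$ are found by a graph search from $x_a$. The total time for this is $\tilde O(\sum_x\lambda_\tau(x))$, which is $\tilde O(n)$ by Cauchy–Schwarz. □

### A.4 From Regions to Planar Programs

A *routing* of a program assigns a connected region of pixels to each variable and each equation. It also places each nonzero $A_{rj}$ at a pixel common to the regions of $r$ and $j$. The *load* of a pixel is the number of regions containing it plus the number of nonzeros placed there.

**Lemma 16 (Planarization).** *A program with a routing whose squared loads sum to $H$ is simulated by a planar program of bounded degree and size $O(H)$. This program can be built in time $\tilde O(H)$.*

*Proof.* Choose a spanning tree of each region. Replace each variable by one copy per pixel of its region, with equations identifying the copies along tree edges. Replace each equation by one equation per pixel of its region, passing partial sums along the tree. Within each pixel, use further paths of copies and partial sums to reduce all degrees to at most three.

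A pixel of load $\lambda$ now holds $O(\lambda)$ vertices of the constraint graph. Every edge joins vertices in the same cell or in cells sharing a side. Place the vertices in general position inside their cells and draw straight edges. A cell of load $\lambda$ meets $O(\lambda)$ edges. There are therefore $O(H)$ crossings, and they can be listed cell by cell.

Cut each edge at its crossings. The first piece uses the variable of that edge, every later piece gets a new variable, and the equation of that edge uses the last piece. At a crossing, let $\xi,\zeta,\xi',\zeta'$ be the four pieces in cyclic order. We use the standard crossover gadget. Put a new variable $\sigma$ at the crossing, and put the equations

$$\xi+\zeta=\sigma,\qquad\zeta+\xi'=\sigma,\qquad\xi'+\zeta'=\sigma$$

in three of the four quadrants. They force $\xi'=\xi$ and $\zeta'=\zeta$, and the resulting graph is planar with bounded degree.

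Exact solutions extend to the new program. In a $\delta$-solution, errors add along chains of length $O(H)$ and are multiplied by the original coefficients. So the original equations hold up to $\Lambda\delta$. □

### A.5 Proof of Lemma 6: One-Step Ascent

*Proof.* Write $f=f^{(t)}$ and $\rho=\rho^{(t)}$. All slacks and arc lengths are at most $M$.

**Step 1 (feasibility).** Minimizing the left side of (5) subject to (3) is the linear programming dual of maximizing the right side subject to (4). The common value $V$ lies in $[0,M]$. It remains to find a dual optimum in $[-R,R]$.

Take any dual optimum, and put $u_i(x)=p^i_x$ and $v_i(y)=-p^i_{\hat y}$. Replace $v_i$ by $\min_x\{\hat S_i(x,\cdot)-u_i(x)\}$, which has oscillation at most $M$. Add constants of weighted sum zero to the $v_i$, and subtract them from the $u_i$, so that $\int v_i\,d\mu_i=V$ for all $i$. Then $|v_i|\le2M$ and $u_i\le3M$. Since $\sum_iw_iu_i=0$, we also have $u_i\ge-3M/w_i$. Give each hub the maximum of $u_i(x)-\ell^i_e$ over its incoming arcs. These potentials are optimal and lie in $[-R,R]$.

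**Step 2 (planarity).** Route the system as follows.

- The potential and the flow equation of a node use that node's region.
- The flow variable and the inequality of an arc use the pixel where it is placed.
- The variable $\tilde\rho(x)$ and the equation $\sum_iw_ip^i_x=0$ use $\{x\}$.
- The inequality (5) uses all of $\Gamma$.

The load at $x$ is $O(\sum_i\lambda^i(x))$, where $\lambda^i$ is the function in Theorem 5 for $f_i$. By Cauchy–Schwarz, the squared loads sum to $\tilde O(m^2n)$. Now apply Lemma 16.

**Step 3 (ascent).** Summing (3) gives $|\tilde\rho(\Gamma)-1|\le\Lambda\delta$. So $q^i$ routes $\rho$ to $\hat\mu_i$ up to errors $\Lambda\delta$. As in Step 1, the problem $\mathcal T_{\hat S_i}(\rho,\mu_i)$ has optimal node potentials of size $O(M)$. Pairing them with $q^i$ gives

$$\mathcal T_{\hat S_i}(\rho,\mu_i)\le\sum_e\ell^i_eq^i_e+\Lambda\delta. \tag{11}$$

Let $u_i=f_i^{(t+1)}-f_i$. Then $\sum_iw_iu_i=0$ exactly, so $f^{(t+1)}$ is admissible. Paths have at most two arcs, so (4) gives

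$$u_i(x)-p^i_{\hat y}\le\hat S_i(x,y)+3\delta\le S_i(x,y)+3\delta .$$

This means $(f_i+u_i)^c(y)\ge f_i^c(y)-p^i_{\hat y}-3\delta$. Integrating, and then using (5) and (11), we obtain

$$\mathcal I(f^{(t+1)})-\mathcal I(f)\ge-\sum_iw_i\int p^i\,d\hat\mu_i-3\delta\ge\sum_iw_i\mathcal T_{\hat S_i}(\rho,\mu_i)-\Lambda\delta .$$

The claim follows from $\hat S_i\ge S_i/K$ and (2). □

### A.6 Proof of Theorem 7: Convergence and Total Cost

*Proof.* Each iteration multiplies $M$ by at most $O(1/\min_iw_i)$, whatever the value of $\delta$. Since $T=O(L)$, a single $\Lambda=2^{\mathrm{poly}(L)}$ is valid in Lemma 6 for all iterations. Choose $\delta$ so that $\theta:=\Lambda\delta\le\varepsilon/(4K^2)$. Rounding the solver's output keeps all numbers at $\mathrm{poly}(L)$ bits.

Let $\Delta_t=\min\mathcal B-\mathcal I(f^{(t)})\ge0$. We have $\Delta_0\le n$, and Lemma 6 gives $\Delta_{t+1}\le(1-1/K)\Delta_t+\theta$. Hence $\Delta_t\le n(1-1/K)^t+K\theta$. The left side of the inequality in Lemma 6 is at most $\Delta_t$, so

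$$\mathcal B(\rho^{(t)})-\mathcal I(f^{(t)})\le K(\Delta_t+\theta)\le Kn(1-1/K)^t+\varepsilon/2 .$$

It remains to solve a feasible planar program of bounded degree and size $s$. Minimize $\sum_r(\zeta_r^++\zeta_r^-)$ subject to $A\xi+\zeta^+-\zeta^-=b$, the bounds on $\xi$, and $0\le\zeta^\pm\le\Lambda$. The optimal value is zero, and the matrix has full row rank. After fixed variables are removed, the center of the box for $\xi$ extends to a feasible point at distance at least $1/\Lambda$ from all bounds.

For any $k$ equations, apply the planar separator theorem [24] to them and their $O(k)$ variables. Then replace each variable in the separator by its $O(1)$ equations. This verifies the hypothesis of Theorem 2, which solves the program in time $\tilde O(s^{3/2})$. Taking $s=\tilde O(m^2n)$ completes the proof. □

## B Proofs for the Reductions to Barycenters

We use the multimarginal formulation [2]. For a triple $Y=(Y_1,Y_2,Y_3)$ with mean $\bar Y$, put $V(Y)=\frac1{18}\sum_{k<l}|Y_k-Y_l|^2$. Gluing optimal couplings gives, for every $\rho$, random variables $X\sim\rho$ and $Y_k\sim\mu_k$ with

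$$\mathcal B(\rho)=\mathbb E\Big[\tfrac12|X-\bar Y|^2+V(Y)\Big]. \tag{12}$$

Conversely, for any coupling $Y$ of the marginals, the law of $\bar Y$ has $\mathcal B\le\mathbb E V(Y)$.

We also use repeated doubling. After denominators are cleared, the equations $\xi'=\xi$ and $\xi''=\xi+\xi'$ generate all the binary multiples of a variable. So any program is simulated by one with coefficients in $\{0,\pm1\}$, at the cost of a factor $O(L)$ in size.

### B.1 Crossbar Programs

In a *crossbar program*, the variables are disjoint horizontal lattice segments and the equations are disjoint vertical lattice segments. Each $A_{rj}$ lies in $\{0,\pm1\}$, and it is zero unless the segments $r$ and $j$ meet.

**Lemma 17 (Crossbar form).** *A planar program of size $s$ is simulated by a crossbar program in a square of area $\tilde O(s)$, which can be built in time $\tilde O(s)$.*

*Proof.* Replace variables by paths of copies and equations by paths of partial sums, following the cyclic orders of a planar embedding. The resulting graph is planar with maximum degree three. Draw it by Theorem 3, and magnify the drawing by $\mathrm{poly}(L)$ so that every vertex has its own tile.

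By doubling, each equation becomes $O(L)$ equations in $O(L)$ variables, with coefficients in $\{0,\pm1\}$. Draw these inside the tile as a full array of horizontal and vertical segments. Draw each variable vertex as one horizontal segment. Extend every edge of the drawing within its end tiles, so that it starts and ends with the appropriate horizontal segments.

Each horizontal piece of an edge is now a copy of that edge's variable. Each vertical piece is the equation that identifies the two adjacent copies. Crossings between different edges receive coefficient zero. □

### B.2 Proof of Theorem 9: Three Images

*Proof.* By Lemma 17, we may start from a crossbar program. Translate the variables so that the bounds read $|\xi_j|\le\kappa_j$.

**Step 1 (a two-commodity flow).** We build a subgraph of $\mathbb Z^2$ in which every edge $e$ has a capacity $\kappa_e$ and a nonempty *type*, a subset of $\{1,2\}$.

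- A variable $j$ with segment $[\alpha,\alpha']\times\{\beta\}$ becomes the boundary loop of $[4\alpha,4\alpha'+3]\times[4\beta,4\beta+1]$. Its edges have type $\{2\}$ and capacity $\kappa_j$.
- An equation $r$ with segment $\{\alpha\}\times[\beta,\beta']$ becomes two vertical paths, $\{4\alpha+1\}\times[4\beta,4\beta'+1]$ and $\{4\alpha+2\}\times[4\beta,4\beta'+1]$. Their edges have type $\{1\}$ and capacity $1+\|b\|_\infty+\sum_j\kappa_j$.
- Where $r$ meets $j$, two edges of the loop join the two paths. If $A_{rj}=1$, change the type of the lower one to $\{1,2\}$. If $A_{rj}=-1$, do this for the upper one.

The loops are mutually node-disjoint, and so are the paths. No edge lies on both a loop and a path.

A *flow* assigns to each edge $e=\{p,p'\}$ values $z(e,p)=-z(e,p')\in[-\kappa_e,\kappa_e]$, where $z(e,p)$ is the amount entering $p$. It must satisfy

$$\sum_{e\ni p,\ k\in\mathrm{type}(e)}z(e,p)=d_k(p)\qquad\text{for all nodes }p\text{ and }k=1,2. \tag{13}$$

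Here $d_2=0$. The function $d_1$ equals $b_r$ at the bottom of the right path of equation $r$, equals $-b_r$ at the bottom of its left path, and vanishes elsewhere.

For $k=2$, (13) says that loop $j$ carries a constant counterclockwise circulation $\xi_j$. Summing (13) with $k=1$ over the right path of $r$ gives $\sum_jA_{rj}\xi_j=b_r$. The left path gives the same equation with the opposite sign. Conversely, a solution $\xi$ extends to a flow by taking partial sums along the paths.

**Step 2 (the images).** Put the *site* of a node $p$ at $6p$, and the site of an edge $\{p,p'\}$ at $3(p+p')$. Define three measures, with colors $k=1,2,3$, as follows.

- The site of $e$ has mass $2\kappa_e$ in each color $k\notin\mathrm{type}(e)$. This always includes color $3$.
- The site of $p$ has mass $d_k(p)+\sum_{e\ni p,\,k\in\mathrm{type}(e)}\kappa_e\ge0$ in each color $k\in\{1,2\}$.

Every color has total mass $Z=2\sum_e\kappa_e$. Dividing by $Z$ gives three images with $n=\tilde O(s)$ pixels.

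No site carries all three colors. Distinct sites are at distance at least $3$, with equality only for an edge and one of its endpoints. All other pairs are at distance at least $3\sqrt2$. Call a triple *tight* if it occupies exactly the sites of an edge $e$ and an endpoint $p$ of $e$. Then $V=1$ on tight triples, and $V\ge\frac32$ on all others.

In a tight triple, color $3$ is at $e$ and the colors of $\mathrm{type}(e)$ are at $p$. Call the triple *proper* if no other color is at $p$. Each pair $(e,p)$ has one proper triple. Its mean is an integer point strictly between the two sites, so distinct proper triples have distinct means.

**Step 3 (feasible programs).** Given a flow, assign probability $(\kappa_e+z(e,p))/Z$ to the proper triple of $(e,p)$. By (13), this is a coupling of the three images. It has $V=1$, and its means lie in $\Gamma$. Together with (12), this proves part 1.

**Step 4 (decoding).** Suppose $\mathcal B(\rho)\le1+\varepsilon$. By (12), outside an event of probability $O(\varepsilon)$, the triple $Y$ is tight and $|X-\bar Y|<\frac12$.

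We next bound the probability of tight triples that are not proper. Let $e$ have type $\{k\}$, and let $k'$ be the other color in $\{1,2\}$. Colors $k'$ and $3$ have equal mass at $e$, so

$$\mathbb P(Y_3=e,\ Y_{k'}\ne e)=\mathbb P(Y_{k'}=e,\ Y_3\ne e).$$

The left event contains the improper tight triples at $e$. The right event contains no tight triple. Summing over $e$ shows that improper tight triples have probability $O(\varepsilon)$.

Let $U(e,p)$ be the open disc of radius $\frac12$ around the mean of the proper triple of $(e,p)$. Define $z(e,p)=Z\rho(U(e,p))-\kappa_e$. By the marginal constraints, $z$ satisfies antisymmetry, the capacities and (13), each up to $O(Z\varepsilon)$. Read $\xi_j$ from one edge of loop $j$ and clip it to $[-\kappa_j,\kappa_j]$. Summing errors along loops and paths gives $\|A\xi-b\|_\infty\lesssim n^2Z\varepsilon$. This proves part 2. □

### B.3 Proof of Corollary 10: Equivalence

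*Proof.* Theorem 7 gives (a) ⇒ (c), and it shows that (c) holds for $\gamma=3/2$. The implication (c) ⇒ (b) is trivial, and Theorem 9 gives (b) ⇒ (a).

A dense $k\times k$ program can be routed on a $k\times k$ grid, with rows as the regions of equations and columns as the regions of variables. Every load is at most $3$. By Lemma 16, it is simulated by a planar program of size $O(k^2)$. □

### B.4 Proof of Theorem 11: Three Point Clouds

*Proof.* After doubling and translating, we may assume that $A$ has $\tilde O(s)$ nonzeros, all equal to $\pm1$, and that the bounds are $0\le\xi_j\le\kappa_j$.

**Step 1 (rows and columns).** If variable $j$ occurs in $k_j$ equations, create a chain of $2k_j$ *items*, each with a value in $[0,\kappa_j]$. For every two consecutive items, impose a *row constraint* saying that their values sum to $\kappa_j$. The values then alternate between $\xi_j$ and $\kappa_j-\xi_j$. Number the row constraints of a chain consecutively, and leave gaps of $20$ between chains.

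Give equation $r$ two *column constraints*, numbered $20r$ and $20r+10$. Each nonzero $A_{rj}$ uses its own pair of items, with values $\xi_j$ and $\kappa_j-\xi_j$. If $A_{rj}=1$, put the first item in column $20r$ and the second in column $20r+10$. If $A_{rj}=-1$, do the reverse. Require the two column sums to be, respectively,

$$b_r+\sum_{j:A_{rj}=-1}\kappa_j\qquad\text{and}\qquad-b_r+\sum_{j:A_{rj}=1}\kappa_j .$$

This system is equivalent to the program. Each item lies in one column and in one or two consecutive rows.

**Step 2 (marginal constraints).** Consider an item that lies in rows $\alpha,\dots,\alpha'$ and in column $\beta$. Put $P^-=(\alpha,\beta)$ and $P^+=(\alpha'+1,\beta+1)$, so that $P^+-P^-\in\{(1,1),(2,1)\}$. If the item has value $v$, place mass $v$ at $P^+$ and mass $\kappa_j-v$ at $P^-$.

For each integer $h$, the total mass with first coordinate greater than $h$ is a known constant plus the sum of the values in row $h$. The same holds for second coordinates and columns. So the constraints say exactly that the two coordinate marginals equal measures $\nu_1,\nu_2$ on $\mathbb Z$, computable from the right-hand sides. These measures are nonnegative because the program is feasible. Let $Z$ be their common mass.

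**Step 3 (the measures).** Let $\mu_1$ be the image of $\nu_1/Z$ under $\alpha\mapsto(\alpha,0)$. Let $\mu_2$ be the image of $\nu_2/Z$ under $\beta\mapsto(6\beta,\beta)$. For each item, let $(\alpha_0,\beta_0)=\frac12(P^-+P^+)$, and give $\mu_3$ an atom of mass $\kappa_j/Z$ at

$$(4\alpha_0-6\beta_0,\ 48\beta_0-30\alpha_0)\in\mathbb Z^2 .$$

Two distinct items lie in different chains or in different columns. Their midpoints therefore differ by at least $10$ in some coordinate, and their atoms are distinct.

Put $Q(\alpha,\beta)=\alpha^2-3\alpha\beta+3\beta^2$. For a triple $Y$ of support points,

$$\sum_{k<l}Y_k\cdot Y_l=6\alpha\beta+\alpha(4\alpha_0-6\beta_0)+\beta(12\beta_0-6\alpha_0)=2\alpha^2+6\beta^2+2Q(\alpha_0,\beta_0)-2Q(\alpha-\alpha_0,\beta-\beta_0).$$

Hence $V(Y)$ equals $\frac29Q(\alpha-\alpha_0,\beta-\beta_0)$ plus terms that each depend on a single $Y_k$. The expectation of those terms is the same for every coupling.

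The form $Q$ is positive definite and integer-valued on $\mathbb Z^2$. It equals $1$ exactly at $\pm(1,0)$, $\pm(1,1)$ and $\pm(2,1)$, and these three pairs lie in distinct nonzero classes modulo $2$. It follows that $Q(\alpha-\alpha_0,\beta-\beta_0)$ equals $\frac14$ at $(\alpha,\beta)=P^\pm$, and is at least $\frac12$ at every other lattice point. Call triples of the first kind *tight*. By Step 2, a solution of the program gives a coupling supported on tight triples, which is therefore optimal.

**Step 4 (decoding).** For a tight triple, write $3\bar Y=(h_1,h_2)\in\mathbb Z^2$. Direct substitution gives

$$|h_1-5\alpha_0|\le4,\qquad|6h_1+h_2-49\beta_0|\le25 .$$

So tight triples of different items have different means. For the two tight triples of a single item, the values of $3\bar Y$ differ by $(7,1)$ or $(8,1)$. Thus all tight means are distinct points of $\frac13\mathbb Z^2$.

Let $\rho$ be $\varepsilon$-optimal. By (12), outside an event of probability $O(\varepsilon)$, the triple $Y$ is tight and $|X-\bar Y|<\frac16$. Give each item the value $Z\rho(U)$, where $U$ is the open disc of radius $\frac16$ around the mean belonging to its point $P^+$. By Step 2, these values satisfy every row and column constraint up to $O(Z\varepsilon)$. Read $\xi_j$ from the first item of its chain and clip it to $[0,\kappa_j]$. Summing errors along the chains shows that $\xi$ is a $\Lambda\varepsilon$-solution. □
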